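# Decentralized Online Integer Programming over Integral Packing Polytopes with One Communication Round per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who share many indivisible resources and must commit to an allocation before seeing its value. Item values lie in $[0,1]$ and are chosen by an oblivious adversary. Between two decisions, a message can cross only one link of the network that joins the resources to their users. We prove that if the coupling constraints are packing constraints with an integral linear relaxation, then on every network a randomized algorithm is feasible in all $T$ iterations and has expected regret $O(K\sqrt T)$ up to logarithmic factors, where $K$ is the total supply. Up to these factors, this matches the worst-case lower bound for centralized algorithms. The result extends to benchmarks that change over time. For transportation constraints, messages of polylogarithmic length suffice, and neither their length nor the regret per unit of supply depends on the size of the network.

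## 1 Introduction

Large systems often have to make decisions faster than they can exchange information. Advertisers compete for slots on overlapping sets of pages, and clients draw capacity from nearby servers. Each resource has its own set of users, but the overlaps tie all agents into one integer program. A change in one agent's values can alter the optimal allocation at the far end of the network, and the next allocation is due long before a message could get there.

Karabulut, Ahmed and Nemhauser [11] showed that with one shared resource and discrete concave objectives, integer decisions cost nothing in regret. They run an online convex optimization algorithm and round each iterate without loss. All agents take part in this rounding, and it must finish before each decision. We ask whether their conclusion survives when there are many resources and no time for such coordination.

We show that it does, up to logarithmic factors, for all packing constraints with an integral linear relaxation. No assumption on the network is needed. The main new ingredient is a rounding scheme that works on all time scales at once.

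## 2 Problem Definition

In iteration $t=1,\dots,T$, where $T\ge2$, the agents face the problem

$$\max\Big\{\sum_{e\in E}c_e^tx_e \;:\; Ax\le b,\ x\in\{0,1\}^E\Big\}.\tag{1}$$

Each *request* $e\in E$ belongs to an agent and needs $a_{je}\in\mathbf Z_+$ units of *resource* $j$, whose supply $b_j$ is a positive integer. We assume $k_e=\sum_ja_{je}\ge1$. The values $c_e^t\in[0,1]$ are fixed in advance, and the owner of $e$ sees $c_e^t$ only after choosing $x_e^t$. Let $P=\{x\in[0,1]^E:Ax\le b\}$, and let $P_I$ be the convex hull of its integer points. We call $P$ *integral* if $P=P_I$.

The network has a node for each request and each resource, with a link between $e$ and $j$ when $a_{je}>0$. A node knows its own column or row and has private randomness. Each iteration is followed by one *round* of communication, in which every node may send a message to each neighbor. The decision $x^t$ must be feasible with probability one. The expected regret is

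$$R(T,S)=\sup_{c}\ \max_{y^1,\dots,y^T}\ \sum_{t=1}^Tc^t\cdot\big(y^t-\mathbf E[x^t]\big),$$

where the $y^t$ are feasible for (1) and satisfy $\sum_{t<T}\sum_ek_e|y_e^{t+1}-y_e^t|\le S$. The case $S=0$ is regret against the best static decision.

Discrete concave objectives reduce to (1). Suppose that agent $i$ receives $K_i$ identical bundles of resources, worth $z_i^t(K_i)$, where $z_i^t(0)=0$ and the marginal values are non-increasing and lie in $[0,1]$. Give the agent one request per bundle, the $l$-th having value $z_i^t(l)-z_i^t(l-1)$. Any $K_i$ of these requests have total value at most $z_i^t(K_i)$, with equality for the first $K_i$. Regret bounds for (1) therefore carry over. Repeating columns preserves total unimodularity, so $P$ is integral whenever the original matrix is totally unimodular [17].

We speak of *transportation constraints* when $A$ is the vertex-edge incidence matrix of a bipartite multigraph. These cover bipartite matching. They also cover agents with a concave value for the total amount drawn from several pools: create a unit resource for each pair $(i,l)$, and a request joining it to each pool available to agent $i$. The problem of [11] is the case of one pool.

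For $w\in[0,1]^E$, define the overload $\mathrm{ov}(w)=\sum_j\max\{(Aw)_j-b_j,0\}$. The vector $v=\mathit{Trim}(w)$ is given by

$$v_e=w_e\min_{j:\,a_{je}>0}\min\{1,\ b_j/(Aw)_j\}$$

and can be computed in two rounds. Since nonzero entries of $A$ are at least 1, resource $j$ removes a total mass no larger than its own overload. Hence

$$v\in P,\qquad v\le w,\qquad \|w-v\|_1\le\mathrm{ov}(w).\tag{2}$$

Let $K=\sum_jb_j$ be the total supply. For transportation constraints we may instead take $K=2\max_{x\in P}\|x\|_1$, which is at most twice the supply on either side. In both cases, using (2) in the second,

$$\sum_ek_ew_e\le K+2\,\mathrm{ov}(w)\quad\text{for all }w\in[0,1]^E.\tag{3}$$

In particular, every algorithm has regret at most $KT$. After discarding supply that cannot be used, we may fix $N\ge2$ with $b_j\le\sum_ea_{je}\le Nb_j$ for all $j$. Applying (3) to the vector with all entries $1/N$ gives

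$$\sum_jb_j\le\sum_ek_e\le NK.\tag{4}$$

We write $L=\ln(NT)$ and let $n$ be the number of nodes. All nodes know $T$, $N$ and $S/K$. In Sections 4.2 and 6 they also know $n$ and have distinct identifiers.

Koolen et al. [12] and Audibert et al. [2] solve centralized online combinatorial problems by updating a fractional point and sampling an integer point with that mean. The algorithm of [11] distributes this method for one cardinality constraint. It has regret $O(K\sqrt{T\ln m})$ for $m$ agents and uses several network-wide operations in every iteration.

Decentralized online convex optimization with neighbor communication is well developed, but its decisions are continuous. Pan et al. [15] handle coupling constraints and bound their cumulative violation. Lin et al. [13] obtain local algorithms from strong convexity and predictions. For discrete decisions, Raginsky and Nedić [16] use the fast mixing of a local sampler in a model with soft interactions. Zilberstein et al. [19] give each agent its own no-regret algorithm, which yields equilibrium guarantees but not global optimality.

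Ghaffari et al. [8] and Chang and Li [5] approximate offline packing integer programs by cutting the network into small pieces. Used online with pieces of radius $r$, this method loses about $KT/r$ at the cuts and $K\sqrt{rT}$ by waiting $r$ iterations for data. The two terms balance at $KT^{2/3}$. We know of no earlier result that improves this exponent on arbitrary networks with only logarithmic dependence on their size, even for bipartite matching.

Our contribution is the bound $\sqrt{K(K+S)T}$, up to logarithmic factors, for every integral $P$ (Theorem 5), and a version with short messages for transportation constraints (Theorem 7). Several tools are borrowed. Keeping an old sample and replacing it with small probability goes back to Geulen et al. [7] and Hazan and Kale [9]. The random clustering is due to Miller et al. [14]. Rounding matchings one bit at a time appears in [1, 3, 6]. The new step is to chain partial replacements so that the size of each one is proportional to both the age of its data and the distance over which it communicates.

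Section 3 gives lower bounds and a fractional algorithm. Section 4 contains the rounding scheme and the main result. Section 5 treats transportation constraints, and Section 6 treats relaxations that are not integral.

## 3 Lower Bounds and a Fractional Algorithm

An algorithm has *lag* $d$ if $x^t$ uses only values from iterations up to $t-d$. Every online algorithm, centralized or not, has lag 1. An algorithm has *radius* $r$ if $x_e^t$ uses only values of requests within distance $r$ of $e$. The following bounds use standard constructions.

**Theorem 1.** *(a) If $K$ is even and $d(K+S)\le KT$, there is a transportation instance on which every algorithm with lag $d$ has $R(T,S)=\Omega(\sqrt{dK(K+S)T})$.*

*(b) If $K$ is a multiple of $2r+2$, there is a transportation instance on which every algorithm with radius $r$ has $R(T,0)=\Omega(KT/r)$.*

*Proof.* (a) Take $K/2$ pairs of unit resources, and join each pair by two parallel requests. Form $q=1+\lfloor S/(2K)\rfloor$ periods, each with $H=\lfloor T/(dq)\rfloor\ge1$ blocks of $d$ iterations. Values are independent fair bits, held constant on each block, and are zero in any remaining iterations.

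In each pair and period, the algorithm earns at most $dH/2$ in expectation. The better request earns $dH/2+\Omega(d\sqrt H)$. Following the better requests has movement at most $2K(q-1)\le S$. The regret is thus $\Omega(Kqd\sqrt H)$, and $q\ge(K+S)/(3K)$.

(b) Take disjoint paths, each with $2r+2$ unit resources and $2r+1$ requests. Values are constant in time. The first request has value $1/2$, the last has value $1/4$ or $3/4$ with equal probability, and the others have value 1.

If the last value is $1/4$, the optimum is $r$, and granting the first request gives at most $r-1/4$. Otherwise the optimum is $r+1/4$, and refusing the first request gives at most $r$. The first request cannot distinguish the two cases, so each path contributes expected regret at least $T/8$. □

To approach regret $K\sqrt T$, a decision must therefore use both very recent data and data from distance about $\sqrt T$.

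We first construct fractional decisions. Each resource $j$ keeps a variable $u_j\in[0,1]$, the fraction of its supply that it offers. A vector $u$ now has a coordinate for every node $h$, and expressions such as $Au$ refer to its request coordinates. Put $k_j=b_j$ and $c_j^t=0$, and define

$$M=[\,A\ \ -\mathrm{diag}(b)\,],\qquad V(u)=\|Mu\|_1 .$$

Thus $V$ measures the mismatch between demand and offers, and $\mathrm{ov}(u)\le V(u)$. Figure 1 is mirror ascent on $c^t\cdot u-\kappa V(u)$, with a projection as in [10].

> Start from $\theta_h^1=-L$ at every node $h$. For each $t$:
> 1. Set $u_h^t=1/(1+\exp(-\theta_h^t))$. Requests send $u_e^t$ to their resources.
> 2. Resource $j$ replies with $p_j^t=\mathrm{sign}((Mu^t)_j)$.
> 3. Once $c^t$ is observed, set $g_h^t=\big(c_h^t-\kappa(M^\top p^t)_h\big)/(2\kappa k_h)$.
> 4. Let $\theta_h^{t+1}$ be the point of $[-L,L]$ nearest to $\theta_h^t+\eta g_h^t$.

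Figure 1: The fractional algorithm.

**Theorem 2.** *Let $\kappa\ge1$ and $0<\eta\le1/20$. For all $s,t$, coordinatewise,*

$$u^t\ge(1-\eta|t-s|)\,u^s,\qquad 1-u^t\ge(1-\eta|t-s|)(1-u^s).\tag{5}$$

*For every benchmark sequence $y^t$ allowed in $R(T,S)$,*

$$\sum_tc^t\cdot(y^t-u^t)+\frac\kappa2\sum_tV(u^t)\le\kappa\Big(\frac{8L(K+S)}\eta+4\eta KT\Big).\tag{6}$$

*Proof.* We have $|g_h^t|\le1$, and both $\ln u_h$ and $\ln(1-u_h)$ are 1-Lipschitz in $\theta_h$. This gives (5).

Extend the benchmark by $y_j^t=(Ay^t)_j/b_j$. Then $My^t=0$ and $\sum_hk_hy_h^1\le2K$. The movement of the extended sequence, weighted by $k_h$, is at most $2S$.

Fix a node and drop its index. The function $F(y,\theta)=\ln(1+\exp\theta)-y\theta$ is nonnegative for $y\in[0,1]$, and

$$F(y,\theta+\eta g)-F(y,\theta)=\ln\big(1+u(\exp(\eta g)-1)\big)-\eta gy\le\eta g(u-y)+\eta^2u.$$

Since $\partial F/\partial\theta=u-y$, the projection in Line 4 increases $F$ by at most $\eta\exp(-L)$. Replacing $y^t$ by $y^{t+1}$ increases it by at most $L|y^{t+1}-y^t|$. Initially $F\le Ly^1+\exp(-L)$. Summing over time gives

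$$\eta\sum_tg^t(y^t-u^t)\le L\Big(y^1+\sum_{t<T}|y^{t+1}-y^t|\Big)+\frac{1+\eta T}{NT}+\eta^2\sum_tu^t.$$

Multiply by $k_h$ and sum over the nodes. By (4), $\sum_hk_h\le2NK$. By (3),

$$\sum_hk_hu_h\le2\sum_ek_eu_e+V(u)\le2K+5V(u).$$

It follows that

$$\eta\sum_{t,h}k_hg_h^t(y_h^t-u_h^t)\le4L(K+S)+\eta^2\sum_t\big(2K+5V(u^t)\big).\tag{7}$$

On the other hand, $My^t=0$ implies

$$2\kappa\sum_hk_hg_h^t(y_h^t-u_h^t)=c^t\cdot(y^t-u^t)+\kappa\,p^t\cdot Mu^t,\tag{8}$$

and $p^t\cdot Mu^t=V(u^t)$. Multiplying (7) by $2\kappa/\eta$ and using $10\eta\le1/2$ proves (6). □

The rounding will use both conclusions. By (5), each iterate is a mixture of an older iterate and a small multiple of another point of the cube. The term $\frac\kappa2\sum_tV(u^t)$ in (6) will pay for the infeasibility of these other points.

## 4 A Decentralized Online Rounding Algorithm

### 4.1 Framework

Write $|y|_+=\sum_{e\in E}\max\{y_e,0\}$. A *blending subroutine with loss factor* $\Lambda\ge1$ receives a feasible integer point $x$, a point $v\in P_I$, a weight $\lambda\in(0,1]$ and a positive integer $r\le T$. Within $r$ rounds it returns a random feasible integer point $x'=\mathit{Blend}(x,v,\lambda,r)$ with

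$$\big|(1-\lambda)x+\lambda v-\mathbf E[x']\big|_+\le\Lambda K\lambda/r.\tag{9}$$

The loss in (9) is proportional to $\lambda$, so small changes can be made quickly and cheaply. We use stages $\ell=J,\dots,0$. Stage $\ell$ works with data that are about $2^\ell$ iterations old, communicates over distance $2^\ell$, and has weight about $\eta2^\ell$. Every stage then loses only about $\Lambda K\eta$.

Fix an integer $J\ge3$ and set

$$\eta=2^{-J-2},\qquad\kappa=4(J+1),\qquad\lambda_\ell=2^{\ell-J}.$$

For $0\le\ell\le J$, the *intervals of level* $\ell$ are the sets $\{q2^\ell+1,\dots,(q+1)2^\ell\}$ with $q\ge0$. Let $u^I$ be the average of $u^t$ over $t\in I$. If $I$ has level $\ell<J$, it lies in one interval of level $\ell+1$. The interval of level $\ell+1$ just before that one, if there is one, is the *predecessor* $I'$ of $I$.

Each interval $I$ has a job, shown in Figure 2, which starts as soon as $u^{\max I}$ is known and produces an integer point $x^I$. The decision in iteration $t$ is $x^{\{t\}}$.

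> 1. If $\ell=J$, set $x=0$ and $w=u^I$.
> 2. If $\ell<J$ and $I$ has no predecessor, return $x^I=0$.
> 3. If $\ell<J$ and $I$ has predecessor $I'$, set $x=x^{I'}$ and $w=\big(u^I-(1-\lambda_\ell)u^{I'}\big)/\lambda_\ell$.
> 4. Set $v=\mathit{Trim}(w)$.
> 5. Return $x^I=\mathit{Blend}(x,v,\lambda_\ell,2^\ell)$, using fresh randomness.

Figure 2: The job of an interval $I$ of level $\ell$.

**Theorem 3.** *If $P$ is integral and has a blending subroutine with loss factor $\Lambda$, then there is an algorithm with one round per iteration that is always feasible and satisfies*

$$R(T,S)=O\big(\sqrt{\Lambda L\,K(K+S)T}\,\log T\big).$$

*Proof.* We first allow a *gap* of four rounds before every iteration, and remove this allowance at the end.

*Timing.* The vector $u^t$ is known at the start of the gap before iteration $t$, and the two rounds of Figure 1 fit in that gap. Jobs run in parallel with these rounds and with one another. A job of level $\ell$ needs at most $2^\ell+2$ rounds, and so at most $\max\{1,2^{\ell-1}\}$ gaps. Hence $x^{\{t\}}$ is ready for iteration $t$. If $I$ has level $\ell$, the job of $I'$ takes at most $2^\ell$ gaps and $\max I\ge\max I'+2^\ell$. Thus $x^{I'}$ is ready when it is needed. At most one job of each level is active at a time.

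*One job.* Let $I$ have level $\ell<J$ and predecessor $I'$, and write $\lambda=\lambda_\ell$. Times in $I$ and $I'$ differ by less than $2^{\ell+2}=\lambda/\eta$. Averaging (5) gives

$$u^I\ge(1-\lambda)u^{I'},\qquad1-u^I\ge(1-\lambda)(1-u^{I'}).$$

So every coordinate of $w$, including every offer, lies in $[0,1]$. By (2), $v\in P=P_I$, so the call to *Blend* is valid and its output is feasible. Also

$$\lambda|w-v|_+\le\lambda\,\mathrm{ov}(w)\le\lambda V(w)\le V(u^I)+V(u^{I'}).\tag{10}$$

Let $D(I)=|u^I-\mathbf E[x^I]|_+$. The values are fixed in advance, so $u^I$, $w$ and $v$ are deterministic. On the request coordinates,

$$u^I-\mathbf E[x^I]=(1-\lambda)\big(u^{I'}-\mathbf E[x^{I'}]\big)+\lambda(w-v)+\mathbf E\big[(1-\lambda)x^{I'}+\lambda v-x^I\big].$$

Apply (9) conditionally on $x^{I'}$, and use that $|\cdot|_+$ is convex and subadditive. Since $\lambda/2^\ell=4\eta$, we obtain

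$$D(I)\le D(I')+V(u^I)+V(u^{I'})+4\Lambda\eta K.\tag{11}$$

At level $J$, the same argument gives $D(I)\le V(u^I)+4\Lambda\eta K$.

*All jobs.* Passing from level $\ell$ to a predecessor moves the left endpoint back by at most $3\cdot2^\ell$. For $t\ge3\cdot2^J$, the chain of predecessors of $\{t\}$ therefore reaches level $J$, and we sum (11) along it.

Each interval of positive level is the predecessor of two intervals, so an interval of level $\ell$ lies on at most $2^\ell$ chains. By convexity, $2^\ell V(u^I)\le\sum_{t\in I}V(u^t)$. Along a chain, the term $V(u^I)$ occurs once for level 0 and twice for each other level. These terms thus total at most $(2J+1)\sum_tV(u^t)$.

For the fewer than $1/\eta$ iterations with $t<3\cdot2^J$, (2) and (3) give $D(\{t\})\le K+V(u^t)$. Altogether,

$$\sum_tD(\{t\})\le\frac\kappa2\sum_tV(u^t)+\kappa\Lambda\eta KT+\frac K\eta.\tag{12}$$

Since $c^t\cdot(u^t-\mathbf E[x^t])\le D(\{t\})$, we can add (6) and (12). The terms in $V$ cancel, leaving

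$$R(T,S)=O\Big(J\Big(\frac{L(K+S)}\eta+\Lambda\eta KT\Big)\Big).$$

Let $Q=\sqrt{\Lambda KT/(L(K+S))}$. If $32\le Q\le T$, choose $J$ with $Q/2<2^{J+2}\le Q$, which gives the stated bound. Otherwise the bound follows from $R(T,S)\le KT$.

*One round per iteration.* Following [18], leave the first four iterations idle and assign the rest cyclically to four copies of the algorithm. Pad each copy to horizon $T$ with zero values. Every copy has four rounds before each of its iterations, and its part of the benchmark has movement at most $S$. The bound grows by a factor of four and an additive $4K$. □

### 4.2 The Blending Subroutine

The subroutine in Figure 3 divides the resources into clusters and resamples each cluster with probability $\lambda$. Losses occur only at the boundaries of resampled clusters. Let $\rho=\lfloor r/6\rfloor$. If $\rho=0$, the subroutine returns $x$.

> 1. Each resource $j$ draws an exponential variable $\delta_j$ of rate $\beta=\ln(nT)/\rho$, and a coin that shows heads with probability $\lambda$. It sends both to all nodes within distance $\rho$.
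> 2. Resource $j$ joins the cluster of the *center* $j'$ that maximizes $\min\{\delta_{j'},\rho\}-\mathrm{dist}(j,j')$, with ties broken by identifier. A cluster is *active* if its center's coin shows heads.
> 3. A request is *interior* to a cluster if all its resources lie in that cluster. The center of each active cluster $C$ collects the data of its interior requests. It draws a feasible integer point $y^C$, supported on these requests, with $\mathbf E[y_e^C]=v_e$ for each of them.
> 4. A request interior to an active cluster $C$ sets $x_e'=y_e^C$. A request with no resource in an active cluster sets $x_e'=x_e$. Every other request sets $x_e'=0$.

Figure 3: The *Blend* subroutine.

**Theorem 4.** *For every instance of (1), Figure 3 is a blending subroutine with loss factor $\Lambda=O(\log(nT))$.*

*Proof.* Returning $x$ loses at most $\lambda\|v\|_1\le\lambda K$, which settles the case $r<6$. Otherwise every center is within distance $\rho$ of its members, and the subroutine takes at most $3\rho+3\le r$ rounds.

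Setting coordinates to zero preserves membership in $P_I$. The restriction of $v$ to the interior requests of $C$ is therefore a convex combination of feasible integer points supported on those requests, so Line 3 can be carried out. The load of $x'$ on a resource of an active cluster $C$ is the load of $y^C$. Its load on any other resource is at most that of $x$. Hence $x'$ is feasible.

We bound the probability that a request $e$ is interior to no cluster as in [14]. Some $\delta_j$ exceeds $\rho$ with probability at most $n\exp(-\beta\rho)=1/T$. If none does, and the largest of the numbers $\delta_j-\mathrm{dist}(e,j)$ leads the others by more than 2, then all resources of $e$ choose the same center. Condition on which number is largest and on all the other numbers. By memorylessness, the lead is at most 2 with probability at most $1-\exp(-2\beta)\le2\beta$. Thus $e$ fails to be interior with probability at most

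$$\pi=2\beta+1/T=O(\log(nT)/r).$$

A request uses at most $k_e$ resources, so it meets at most $1+k_e\pi$ clusters in expectation. The coins are independent of the clusters, and therefore

$$\mathbf E[x_e']\ge(1-\pi)\lambda v_e+\big(1-\lambda(1+k_e\pi)\big)x_e.$$

By (3), the left side of (9) is at most $\lambda\pi\sum_e(v_e+k_ex_e)\le2\lambda\pi K$. □

We now obtain the main result.

**Theorem 5.** *For every instance of (1) with integral $P$, there is a randomized algorithm that uses one communication round per iteration, is feasible in every iteration, and against an oblivious adversary satisfies*

$$R(T,S)=O\big(\sqrt{K(K+S)T}\,\log^2(nNT)\big).$$

*Each node performs polynomially many real arithmetic operations per iteration.*

*Proof.* The regret bound follows from Theorems 3 and 4. The only substantial computation is Line 3 of Figure 3. The points of $P$ supported on the interior requests of a cluster form a face of $P$. This face is integral, and the center knows its inequalities. The constructive proof of Carathéodory's theorem decomposes a point of this face into vertices with polynomially many operations [17]. □

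By Theorem 1(a) with $d=1$, this rate is optimal in the worst case up to logarithmic factors whenever $K+S\le KT$, even among centralized algorithms. The diameter of the network does not appear in it.

## 5 Short Messages for Transportation Constraints

Figure 3 gathers a whole cluster at one node, so its messages can be long. For transportation constraints we can blend along paths instead.

Suppose that all coordinates of $y=(1-\lambda)x+\lambda v$ are multiples of $2^{-B}$, where $B\ge1$. Let $\rho=\lfloor r/(3B)\rfloor$. If $\rho<20B$, return $x$. Otherwise run Figure 4 for $i=B,\dots,1$ and return the final $y$.

> 1. Call a request *odd* if $y_e$ is an odd multiple of $2^{-i}$. Each resource pairs its odd requests, leaving at most one unpaired. Paired requests are *partners*.
> 2. Each odd request independently draws a uniform priority in $\{1,\dots,\rho^3\}$ and a fair sign.
> 3. Repeat $\rho$ times, simultaneously: each odd request looks at its partner of highest current priority, with ties broken in a fixed order. If that priority exceeds its own, it copies the priority and takes the opposite sign.
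> 4. Whenever two partners both have sign $+$, both change to $-$.
> 5. Each odd request adds its sign times $2^{-i}$ to $y_e$.

Figure 4: One phase of blending along paths.

**Theorem 6.** *For transportation constraints and inputs as above, this procedure is a blending subroutine with loss factor $O(B^2)$. Its messages have $O(\log T)$ bits.*

*Proof.* If $\rho<20B$, then $r<60B^2$, and returning $x$ loses at most $\lambda K\le60B^2K\lambda/r$. Otherwise each phase takes at most $2\rho+3\le3\rho$ rounds, so the procedure takes at most $r$.

Phase $i$ keeps $y$ in the unit cube and makes every coordinate a multiple of $2^{-i+1}$. By Line 4, the pairs at a resource do not increase its load. If resource $j$ has an unpaired request, its load is an odd multiple of $2^{-i}$ and hence at most $b_j-2^{-i}$. So $y$ stays in $P$, and the output is a feasible integer point.

The partner relation forms paths and cycles. The cycles are even because the resources form a bipartite graph. Consider two partners and their neighborhoods of radius $\rho$ in this relation. If the highest priority in the union belongs to a single request that lies in both neighborhoods, the partners have opposite signs after Line 3.

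The union has at most $2\rho+2$ members, so a tie has probability at most $3/\rho$. The symmetric difference has at most two members, and if it is nonempty, the union has more than $\rho$. Two partners thus have equal signs with probability at most $5/\rho$. Consequently Line 4 changes a given sign with probability at most $10/\rho$.

Let $\Delta=\|y-x\|_1$ at the start of the phase. Because $x$ is integer, there are at most $2^i\Delta$ odd requests. Before Line 4 every sign is fair, so without that line the update would be unbiased. Each change in Line 4 lowers a coordinate by $2\cdot2^{-i}$. The expected total decrease is therefore at most $20\Delta/\rho$.

Since $x$ is a vertex of the cube, $\|y-x\|_1$ is an affine function of $y$ on the cube. Hence a phase multiplies $\mathbf E[\Delta]$ by at most $1+20/\rho\le1+1/B$. Initially $\Delta=\lambda\|v-x\|_1\le\lambda K$, by (3) with $k_e=2$. So $\mathbf E[\Delta]\le3\lambda K$ throughout, and the $B$ phases together lose at most $60B\lambda K/\rho=O(B^2K\lambda/r)$. □

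**Theorem 7.** *For transportation constraints, there is a randomized algorithm that uses one round per iteration, is always feasible, and against an oblivious adversary satisfies*

$$R(T,S)=O\big(\sqrt{K(K+S)T}\,\log^{5/2}(NT)\big).$$

*Each link carries $O(\log^2(NT))$ bits per iteration. The nodes need neither identifiers nor a bound on $n$.*

*Proof.* Let $\epsilon$ be the largest power of two not exceeding $1/(NT)$. We run the algorithm of Theorem 3, rounding every transmitted fraction down to a multiple of $\epsilon$.

In Figure 1, the signs $p^t$ are then computed from a vector that differs from $Mu^t$ by at most $\epsilon\sum_ek_e\le K/T$ in $\ell_1$ norm. Hence $p^t\cdot Mu^t\ge V(u^t)-2K/T$ in (8), and (6) increases by at most $2\kappa K$. Inequality (5) is unaffected.

In *Trim*, each request sends its rounded $w_e$. Each resource scales these numbers and returns them rounded down, and the request takes the smaller reply. The result lies in $P$, and (10) increases by at most $2\epsilon|E|\le K/T$. The two changes add $O(K\log T)$ to the regret.

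The inputs to *Blend* now satisfy the hypothesis of Theorem 6 with $B=J+\log_2(1/\epsilon)=O(L)$. The proof of Theorem 3 applies with $\Lambda=O(L^2)$ and gives the regret bound. At any time $O(\log T)$ jobs are active, and each sends $O(L)$ bits per link and round. □

## 6 Generalization to Non-Integral Relaxations

Suppose that $\alpha P\subseteq P_I$ for a known $\alpha\in(0,1]$. For example, $\alpha=2/3$ works for matchings in general graphs. The expected $\alpha$-regret is defined as $R(T,S)$ with $\alpha y^t$ in place of $y^t$.

**Theorem 8.** *If $\alpha P\subseteq P_I$, there is an always feasible algorithm with one round per iteration whose expected $\alpha$-regret against an oblivious adversary satisfies the regret bound of Theorem 5.*

*Proof.* Pass $\alpha v\in P_I$ to *Blend* in Line 5 of Figure 2. Theorem 4 did not use integrality of $P$, so (9) still holds. With $D(I)=|\alpha u^I-\mathbf E[x^I]|_+$, inequalities (11) and (12) hold with every term in $V$ multiplied by $\alpha$. Adding $\alpha$ times (6) cancels these terms, and the rest of the proof is unchanged. □

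Here the decomposition in Line 3 of Figure 3 need not be efficient. Carr and Vempala [4] show how to obtain such decompositions from an approximation algorithm that certifies the integrality gap.

## 7 Conclusions

For packing constraints with an integral relaxation, agents who exchange one message with each neighbor between decisions can attain the worst-case centralized regret rate up to logarithmic factors, without ever violating a constraint. Coordination over long distances is necessary, but it can run on old data while faster stages make small corrections nearby.

Our analysis needs an oblivious adversary, because samples are reused across iterations, and it gives no formal privacy guarantee. We do not know whether short messages suffice for every integral $P$. We also do not know whether the same rate holds with $\alpha=1$ for matchings in general graphs, whose odd-set inequalities are not local.
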